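# Which Assignment Rules Let a Team Learn? A Sharp Time-Scale Threshold for Appraisal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the assign/appraise/influence model of Mei, Friedkin, Lewis and Bullo, work is divided according to eigenvector centrality, and the convergence analysis depends on that choice. This paper studies all *Paretian* assignments, that is, those respecting every unanimous bound on the ratio of two members' skills. For a bounded, strictly increasing and concave performance function $f$, we prove that every such assignment leads to collective learning if the time scales of appraisal and opinion exchange satisfy $\tau_{\rm app}\ge 4(\sup f-f(0))\,\tau_{\rm ave}$. This holds for every team size, positive initial appraisal matrix, and uniformly rooted time-varying observation network. The constant 4 is optimal for this class of networks. For unbounded $f$ we obtain a threshold depending on the initial error. For each smooth Paretian rule and at least three members, we also find the exact threshold for local stability on all such networks. It vanishes only if the rule agrees with eigenvector centrality to first order. Finally, on constant rooted networks, assignment by in-degree is locally stable in all teams of 3 to 17 members, while for every larger size some team fails to learn from almost every initial condition.

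***Index terms:*** collective learning, appraisal networks, task assignment, eigenvector centrality, switching networks, transactive memory systems

## 1 Introduction

### 1.1 Motivation and problem description

A team whose members disagree about each other's abilities must still divide its work. It may average the members' ratings, take their median, defer to a leader, or change its procedure from task to task. The division affects performance, and performance changes the ratings. The procedure is therefore part of the feedback loop through which the team learns.

Mei, Friedkin, Lewis and Bullo [1] modeled this loop and asked how weak the conditions for collective learning can be. Their appraisal-network theorems concern one procedure, assignment by the left dominant eigenvector of the appraisal matrix. Under this rule, opinion exchange leaves the assignment unchanged, and the assignment obeys a replicator equation. Both properties are lost as soon as the team simply averages its ratings.

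We ask whether collective learning is a general consequence of feedback and discussion, or a special property of eigenvector centrality. The answer depends on the relative speed of the two processes.

### 1.2 Literature review

The model of [1] formalizes the development of a transactive memory system [2]. Its main convergence result [1, Theorem 7] assumes the eigenvector rule, a constant observation network, and a conjectured lower bound on the appraisals. That bound is proved in [1, Lemma 9] under a time-scale condition whose prefactor is at least $n-1$ for $n$ members. Assignment by in-degree is examined only by simulation [1, Section 5(a)], and is reported to yield collective learning when opinions are exchanged.

Huang, Paccagnan, Mei and Bullo [3] compare eigenvector-type and degree-type work flows in a different model, without opinion exchange. Related models of team learning appear in [4, 5]. To our knowledge, no convergence theorem for the assign/appraise/influence dynamics covers a rule other than the eigenvector rule.

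Several of our tools are known. We use Moreau's consensus criterion [6] and the classical formula for the difference of two solutions of a Riccati equation [7]. Rewriting a sufficiently damped second-order network as a first-order network on twice as many nodes is a standard linear technique, see for example [8]. Our global proof uses a nonlinear version. The instability of second-order agents on directed rings [9] and the role of phase in heterogeneous networks [10] are also known. Our bound on team size adapts the polygon method of Dmitriev and Dynkin [11], and Lemma 4(i) is an infinitesimal analogue of Harsanyi's aggregation theorem [12].

### 1.3 Contribution

Firstly, we prove a global learning theorem for all Paretian assignments (Theorem 3). The assignment may be discontinuous, history-dependent, or adversarial. The required ratio of time scales is four times the range of the performance function or, if that range is infinite, four times its range on an interval determined by the initial error. The ratio does not depend on the team size or on the uniformly rooted observation network. The factor four cannot be lowered (Corollary 7).

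Secondly, for $n\ge3$ and each smooth Paretian rule, we determine exactly when learning is locally stable on all uniformly rooted networks (Theorem 5). Below the threshold, periodic changes in the members' sensitivity to feedback can prevent learning from almost every initial condition. This characterizes eigenvector centrality, to first order, as the only such rule that is stable at all time scales (Corollary 6).

Thirdly, we show that the numerical observation of [1] about in-degree does not hold in general, even for constant networks. Local stability first fails at 18 members (Theorem 8).

### 1.4 Organization

Section 2 states the model. Section 3 presents the global theorem, Section 4 the exact local threshold, and Section 5 the results for constant networks. Section 6 concludes. The longer proofs are in the Appendix.

### 1.5 Preliminaries

The symbols $\succ$ and $\succeq$ denote entry-wise inequalities, $\mathbf 1$ is the all-ones vector, $\Delta_n$ is the probability simplex, and $\operatorname{osc}\xi=\max_j\xi_j-\min_j\xi_j$.

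A bounded measurable matrix function $(c_{jk}(t))\succeq0$ is *uniformly rooted* if there are $T_0,\delta>0$ and a node $k_0$ such that, for every $t$, each node has a path to $k_0$ along edges $(j,k)$ with $\int_t^{t+T_0}c_{jk}\ge\delta$. A constant matrix has this property exactly when its graph has a globally reachable node. We then call it *rooted*.

**Lemma 1 (Perturbed consensus, cf. [6]).** *Let $\dot\xi_j=\sum_kc_{jk}(t)(\xi_k-\xi_j)+e_j(t)$ for $t\ge t_0$, with bounded measurable $c_{jk}\ge0$.*

*(i) $\operatorname{osc}\xi(t)\le\operatorname{osc}\xi(t_0)+2\int_{t_0}^t\|e\|_\infty$.*

*(ii) If $(c_{jk})$ is uniformly rooted and $e$ decays exponentially, then $\operatorname{osc}\xi$ decays exponentially. For $e=0$ the decay is uniform in $t_0$.*

## 2 Problem Set-up

### 2.1 Model assumptions and notations

*a) Team and feedback.*

**Assumption 1 (Skills and performance).** The team has $n\ge2$ members and skill vector $x\in\operatorname{int}\Delta_n$. Under an assignment $w\in\operatorname{int}\Delta_n$, member $j$ has performance $p_j(w)=f(x_j/w_j)$. The function $f:[0,\infty)\to[0,\infty)$ is continuous, concave, strictly increasing, and $C^1$ on $(0,\infty)$.

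**Assumption 2 (Observation network).** The observation matrix $M(t)$ is row-stochastic, measurable in $t$, and uniformly rooted.

Time-varying sensitivities $\gamma_j(t)\in[\gamma_{\min},1]$ with $\gamma_{\min}>0$, as in [1, Remark 4], are a special case. For a constant rooted network $M_0$, they correspond to

$$M(t)=I_n-\operatorname{diag}(\gamma(t))(I_n-M_0).\tag{1}$$

*b) Appraisals.* Let $\mathcal A$ be the set of entry-wise positive row-stochastic matrices. For $A\in\mathcal A$, the entry $a_{ij}$ is $i$'s appraisal of $j$, $A_{\rm d}$ is the diagonal part of $A$, and $v_{\rm left}(A)$ is its stationary distribution. We measure time in units of $\tau_{\rm ave}$ and put $\varepsilon=\tau_{\rm ave}/\tau_{\rm app}$. The assign/appraise/influence dynamics [1, equation (9)] becomes

$$\dot A=A^2-A+\operatorname{diag}(g)A_{\rm d}(I_n-A),\qquad g=\varepsilon\,(I_n-M(t))\,p(w).\tag{2}$$

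*c) Assignments.* In place of $w=v_{\rm left}(A)$ we assume only the following.

**Assumption 3 (Paretian assignment).** The assignment $w(t)\in\operatorname{int}\Delta_n$ is measurable, and at each time

$$\min_i\frac{a_{ij}}{a_{ik}}\le\frac{w_j}{w_k}\le\max_i\frac{a_{ij}}{a_{ik}}\qquad\text{for all }j,k.\tag{3}$$

For instance, if everyone considers $j$ at least twice as able as $k$, then $j$ receives at least twice as much work.

A *rule* is a continuous map $w=\Psi(A)$ on $\mathcal A$ satisfying (3). It is *smooth* if it is $C^1$. Any convex combination of the rows of $A$ satisfies (3). Examples are the eigenvector rule and the *in-degree rule* $w=A^\top\mathbf 1/n$. Normalized column-wise medians, geometric means and minima also satisfy (3).

### 2.2 Problem statement

*Collective learning* means $A(t)\to\mathbf 1x^\top$ and $w(t)\to x$. We measure the team's error by

$$H(A)=\max_{i,j,k}\frac{a_{ik}/x_k}{a_{ij}/x_j}\ \ge 1,\qquad H_0=H(A(0)).$$

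Since $x$, $w$ and the rows of $A$ all sum to one, this definition and (3) give

$$H(A)^{-1}\le a_{ij}/x_j\le H(A),\qquad H(A)^{-1}\le w_j/x_j\le H(A).\tag{4}$$

For a smooth rule, learning is *locally stable* if $\mathbf 1x^\top$ is a locally exponentially stable equilibrium of (2). Learning *fails almost everywhere* if the initial conditions whose solutions exist for all $t\ge 0$ and satisfy $w(t)\to x$ form a Lebesgue null subset of $\mathcal A$.

## 3 Collective Learning under Arbitrary Paretian Assignments

### 3.1 Structure of the appraisal matrix

We first show that, under moderate feedback, the $n^2$ appraisals are asymptotically described by two numbers per member.

**Lemma 2 (Reputation and self-enhancement).** *Let $A(t)\in\mathcal A$ satisfy the first equation of (2) on an interval $[0,t_*)$, with any measurable $g$ such that $|g_j|\le1/4$. Define*

$$\dot\lambda_j=\lambda_j(1-\lambda_j-g_ja_{jj}),\quad\lambda(0)=\mathbf 1,\qquad \dot v_j=(1-\lambda_j)v_j,\quad v(0)=v_{\rm left}(A(0)),$$

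$$s_j=1-\lambda_j,\qquad\mu_j=\frac{v_j}{\sum_kv_k},\qquad r_j=1+\frac{s_j}{\lambda_j\mu_j}.$$

*Then the following hold on this interval.*

*(i) $|s_j|\le1/4$, and there are errors $|e_{ij}(t)|\le6H_0^3e^{-3t/4}$ such that*

$$a_{ij}=\lambda_i\mu_j(1+e_{ij})\quad(i\ne j),\qquad a_{jj}=\lambda_j\mu_j(r_j+e_{jj}).\tag{5}$$

*(ii) The factors $r_j$ satisfy*

$$\dot r_j=g_j(r_j+e_{jj})-(r_j-1)(1+s_j-\mu^\top s).\tag{6}$$

*(iii) For $t\ge t_1:=4\log(12H_0^3)$, we have $1/2\le r_j\le3$ and $|e_{ij}|\le e^{-t/2}$.*

The proof is in Appendix A.2. One may read $\mu_j$ as $j$'s reputation among the others, and $r_j$ as the factor by which her view of herself exceeds that reputation.

### 3.2 Dynamical behavior

**Theorem 3 (Global collective learning).** *There is an absolute constant $C_0$ with the following property. Consider a solution of (2) under Assumptions 1–3, with $A(0)\in\mathcal A$, and suppose that*

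$$\frac{\tau_{\rm app}}{\tau_{\rm ave}}\ \ge\ 4\Big(f(C_0H_0^8)-f(0)\Big).\tag{7}$$

*(i) $H(A(t))<C_0H_0^8$ throughout. Thus $A(t)$ stays in a compact subset of $\mathcal A$, and a solution generated by a rule extends to $[0,\infty)$.*

*(ii) If the solution is defined on $[0,\infty)$, then $A(t)\to\mathbf 1x^\top$ and $w(t)\to x$ exponentially.*

*In particular, if $f$ is bounded and $\tau_{\rm app}\ge4(\sup f-f(0))\,\tau_{\rm ave}$, these conclusions hold for every $A(0)\in\mathcal A$.*

The proof is in Appendix A.3. The difficulty is overshoot. A member who performs well keeps raising her self-appraisal until her workload responds, and her reputation may continue to rise after that. We therefore track both $\mu_j/x_j$ and the extrapolated value $\mu_jr_j^2/x_j$. Under (7), the logarithms of these $2n$ numbers obey a consensus equation, up to a common shift and an exponentially small error.

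## 4 The Exact Threshold of a Smooth Rule

### 4.1 Voting weights

**Lemma 4 (Linearization).** *Let $n\ge3$, let Assumption 1 hold, and let $\Psi$ be a smooth rule.*

*(i) There is a unique $q=q(x)\in\Delta_n$ such that $\Psi(\mathbf 1x^\top+B)=x+B^\top q+o(\|B\|)$ for $B\mathbf 1=0$.*

*(ii) The linearization of (2) at $\mathbf 1x^\top$ is block triangular. One diagonal block is minus the identity. The other is*

$$\dot z_j=s_j,\qquad\dot s_j=-s_j+cx_j\sum_km_{jk}(t)(y_k-y_j),\qquad y_j=z_j+\frac{q_j}{x_j}s_j,\tag{8}$$

*where $c=\varepsilon f'(1)$ and $z$ is taken modulo multiples of $\mathbf 1$.*

We call $q$ the *voting weights* of the rule. The in-degree rule has $q=\mathbf 1/n$. Differentiating $w=A^\top w$ shows that the eigenvector rule has $q=x$. Define

$$\Theta=\max_{j:\,q_j<x_j}\Big(\sqrt{x_j}+\sqrt{x_j-q_j}\Big)^2,\qquad\text{with }\Theta=0\text{ if }q=x.$$

### 4.2 Dynamical behavior

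**Theorem 5 (Exact local threshold).** *Consider (2) under Assumption 1, with $n\ge3$ and a smooth rule.*

*(i) If $\tau_{\rm app}/\tau_{\rm ave}\ge f'(1)\Theta$, learning is locally stable for every $M(t)$ satisfying Assumption 2.*

*(ii) If $\tau_{\rm app}/\tau_{\rm ave}<f'(1)\Theta$, learning fails almost everywhere for some network of the form (1), with $M_0\succ0$ and periodic, piecewise constant sensitivities $\gamma_j(t)\in(0,1]$.*

Lemma 4 and Theorem 5 are proved in Appendices A.4 and A.5.

**Corollary 6 (Characterization of eigenvector centrality).** *Fix $n\ge3$, $x$ and $f$. A smooth rule makes learning locally stable for all time scales and all networks satisfying Assumption 2 if and only if its derivative at $\mathbf 1x^\top$ equals that of $v_{\rm left}$.*

*Proof.* Both $q$ and $x$ sum to one, so $\Theta=0$ exactly when $q=x$. ∎

**Corollary 7 (Optimality of the constant 4).** *For every $C\in(0,4)$ there are a team, a bounded $f$, and a network satisfying Assumption 2, such that $\tau_{\rm app}=C(\sup f-f(0))\,\tau_{\rm ave}$ and learning under the in-degree rule fails almost everywhere.*

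*Proof.* Let $(1+\delta)f(u)$ equal $u$ for $u\le1$, and $1+\delta(1-e^{-(u-1)/\delta})$ for $u\ge1$. Then Assumption 1 holds, $\sup f-f(0)=1$, and $f'(1)=1/(1+\delta)$. As $\delta\to0$, $x_1\to1$ and $n\to\infty$,

$$f'(1)\Theta=\frac{\big(\sqrt{x_1}+\sqrt{x_1-1/n}\big)^2}{1+\delta}\to4.$$

Apply Theorem 5(ii). ∎

For bounded $f$, each $\dot a_{ij}/a_{ij}$ is bounded below, so all solutions exist for all $t\ge0$. The failure in Corollary 7 is therefore a failure to converge.

## 5 Constant Observation Networks: Causes of Failure to Learn

We now take $M$ constant, as in [1], and place no restriction on the time scales.

**Theorem 8 (Reciprocity and team size).** *Consider (2) under Assumption 1, with $n\ge3$ and a constant rooted $M$.*

*(i) If $\operatorname{diag}(\xi)M$ is symmetric for some $\xi\succ0$, learning is locally stable for every smooth rule and every $\varepsilon>0$.*

*(ii) If $n\le17$, learning under the in-degree rule is locally stable for all $x$, $f$, $M$ and $\varepsilon>0$.*

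*(iii) If $n\ge18$, then for every $f$ there are $x$, $\varepsilon>0$ and $M\succ0$ for which learning under the in-degree rule fails almost everywhere.*

The proof is in Appendix A.6. The team in (iii) has seven experts, each with 2.55 times the average skill, who compare themselves mainly around a directed ring. Their influence in discussion exceeds their voting weight, so their workloads respond late to changes in their self-appraisals. These lags accumulate around the ring.

## 6 Further Discussion and Conclusion

### 6.1 Scope of the results

The stability statements of Theorems 5 and 8 are local. The failure statements do not identify what trajectories do instead of learning. Corollary 7 uses time-varying sensitivities, and we do not claim that 4 is optimal for constant networks. We also leave open whether, for unbounded $f$, the threshold (7) must depend on the initial error.

### 6.2 Conclusion

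In this model, a team that exchanges opinions fast enough, in the sense of (7), learns under any procedure that respects unanimous comparisons. When the exchange is slow, the procedure matters. Among smooth rules with $n\geq 3$, local stability on all uniformly rooted networks and at all time scales requires each member's voting weight to equal her influence in discussion. Eigenvector centrality has exactly this property, which gives a dynamical justification for the choice made in [1].

## Appendix

### A.1 Proof for Lemma 1

The transition matrices $P(t,t')$ of the unperturbed system are row-stochastic, so they do not increase oscillation. Variation of constants gives (i).

For (ii), set $c_{jj}=0$ and let $b$ bound the row sums of $c$. Then

$$P(t+T_0,t)\succeq e^{-bT_0}\Big(I+\int_t^{t+T_0}c\Big).$$

Multiply consecutive matrices of this kind. Every proper set of nodes containing $k_0$ receives an edge from outside in each time window. Hence each factor adds at least one uniformly positive entry to column $k_0$, until the whole column is uniformly positive. The resulting product contracts oscillation by a fixed factor less than one. Variation of constants completes the proof. ∎

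### A.2 Proof for Lemma 2

*(i).* Put $D=\operatorname{diag}(g_ja_{jj})$. Since $|g_ja_{jj}|\le1/4$, the interval $[3/4,5/4]$ is invariant for $\lambda_j$. Hence $|s_j|\le1/4$ and $\sum_kv_k\le e^{t/4}$.

The matrix $L=I_n-A$ satisfies the Riccati equation $\dot L=(I_n-D-L)L$. Define

$$S=\operatorname{diag}(s),\qquad K=\operatorname{diag}(v)-v\mu^\top,\qquad\hat L=\operatorname{diag}(\lambda_j/v_j)K,$$

so that $\hat A:=I_n-\hat L=S+\lambda\mu^\top$. From $\dot v=Sv$, $\dot\mu=S\mu-(\mu^\top s)\mu$ and $K\mathbf 1=0$ we get

$$\dot K=KS-Ks\mu^\top=K(I_n-\hat L).$$

Also $\frac{d}{dt}\log(\lambda_j/v_j)=-g_ja_{jj}$. Thus $\hat L$ solves the same Riccati equation as $L$. For any constant matrix $E$, both $L-\hat L$ and $e^{-t}LEK$ therefore solve the linear equation

$$\dot Z=(I_n-D-L)Z-Z\hat L.$$

Write $A_0=A(0)$ and $v_0=v(0)$, and choose

$$E=-\sum_{m\ge1}(A_0^m-\mathbf 1v_0^\top)\operatorname{diag}(v_0)^{-1}.$$

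By (4), the entries of $A_0\operatorname{diag}(v_0)^{-1}$ lie in $(0,H_0^2]$, and $A_0\succeq H_0^{-1}\mathbf 1x^\top$. Each column of $A_0^m\operatorname{diag}(v_0)^{-1}$ thus has oscillation at most $H_0^2(1-1/H_0)^{m-1}$. Its $v_0$-weighted average is one. So the series converges, and $|E_{ij}|\le H_0^3$.

Telescoping gives $L(0)EK(0)=\mathbf 1v_0^\top-A_0=L(0)-\hat L(0)$. By uniqueness for the linear equation,

$$\hat A-A=e^{-t}LEK.$$

Each row of $L$ has $\ell^1$ norm at most 2, and column $j$ of $K$ has $\ell^1$ norm at most $2v_j\le2e^{t/4}\mu_j$. Hence $|a_{ij}-\hat a_{ij}|\le4H_0^3e^{-3t/4}\mu_j$. Since $\lambda_i\ge3/4$, this proves (5).

*(ii).* Differentiate $r_j-1=(\lambda_j^{-1}-1)/\mu_j$ and substitute (5) for $a_{jj}$.

*(iii).* Let $C_H=6H_0^3$. We have $1+s_j-\mu^\top s\ge1/2$, and $r_j+e_{jj}>0$ by (5). So (6) gives

$$\dot r_j\le\tfrac12-\tfrac14r_j+\tfrac14C_He^{-3t/4}\ \text{ if }r_j\ge1,\qquad\dot r_j\ge\tfrac12-\tfrac34r_j-\tfrac14C_He^{-3t/4}\ \text{ if }r_j\le1.$$

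Since $r_j(0)=1$, comparison yields

$$\tfrac23-\tfrac14C_H\,te^{-3t/4}\le r_j(t)\le2+\tfrac12C_H\big(e^{-t/4}-e^{-3t/4}\big).$$

For $t\ge t_1$ we have $C_He^{-t/4}\le1/2$. The claims follow, using $te^{-t/2}<1$. ∎

### A.3 Proof for Theorem 3

Let $\Gamma=C_0H_0^8$, where $C_0>1$ is fixed in Step 5. We work on the maximal initial interval on which $H(A(t))<\Gamma$. There, (4) and (7) give $|g_j|\le1/4$, so Lemma 2 applies. All constants in $O(\cdot)$ below are absolute and independent of $C_0$.

*Step 1: the initial interval.* With $\delta_{ij}$ the Kronecker symbol,

$$\dot a_{ij}=\sum_ka_{ik}(a_{kj}-a_{ij})+g_ia_{ii}(\delta_{ij}-a_{ij}).$$

The last term has modulus at most $a_{ij}/4$. So the largest entry of a column grows, and the smallest decays, at exponential rate at most $1/4$. By (4),

$$H(A(t))\le H_0^2e^{t/2}\le144H_0^8\qquad(t\le t_1).\tag{9}$$

*Step 2: new coordinates.* For $t\ge t_1$ put

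$$z_j=\log(v_j/x_j),\qquad\ell_j=\log r_j,\qquad\zeta_j=z_j+2\ell_j.$$

By Lemma 2,

$$\log\frac{a_{ij}}{x_j}=\log\frac{\lambda_i}{\sum_kv_k}+z_j+\delta_{ij}\ell_j+O(e^{-t/2}).\tag{10}$$

Since $z_j+\ell_j$ is the midpoint of $z_j$ and $\zeta_j$,

$$\log H(A)\le\operatorname{osc}(z,\zeta)+O(e^{-t/2}).\tag{11}$$

Let $\omega_j=\lambda_j\mu_j$ and $\Omega_j=\sum_{k\ne j}\omega_k$. Then $s_j=\omega_j(r_j-1)$ and $1+s_j-\mu^\top s=\omega_jr_j+\Omega_j$. Using $\dot z_j=s_j$ and (6), we obtain

$$\dot z_j=\omega_j(r_j-1),\qquad\dot\zeta_j=2g_j-G_j+O(e^{-t/2}),\tag{12}$$

where $G_j=(1-1/r_j)(\omega_jr_j+2\Omega_j)$.

*Step 3: the restoring effect of opinion exchange.* Let $\Phi(u)=\operatorname{sgn}(u)(1-e^{-|u|})$. This function is $C^1$, with $0<\Phi'\le1$ and $|\Phi(2u)|\le2|\Phi(u)|$. The term $G_j$ has the sign of $\ell_j$, and we claim that

$$|G_j|\ge|\Phi(\ell_j)|.\tag{13}$$

Note that $2\Omega_j\ge\frac32(1-\mu_j)\ge1-\mu_j$.

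- If $r_j\ge1$, then $s_j\ge0$ and $\omega_jr_j=\mu_j+s_j(1-\mu_j)\ge\mu_j$. Hence $G_j\ge1-1/r_j=\Phi(\ell_j)$.
- If $r_j\le1$, then $\lambda_j\ge1$ and $\omega_j\ge\mu_j$. Hence $|G_j|=(1-r_j)(\omega_j+2\Omega_j/r_j)\ge1-r_j=|\Phi(\ell_j)|$.

*Step 4: the feedback term.* For $0<\xi'<\xi$, concavity gives

$$f(\xi)-f(\xi')=\kappa\,(1-\xi'/\xi)\qquad\text{with}\quad\xi f'(\xi)\le\kappa\le f(\xi)-f(0).$$

Put $u_{jk}=\log\frac{w_k/x_k}{w_j/x_j}$. All the numbers $x_j/w_j$ lie in $[1/\Gamma,\Gamma]$, so (7) implies

$$2g_j=\sum_km_{jk}b_{jk}\Phi(u_{jk}),\qquad0<\frac{2\varepsilon f'(\Gamma)}{\Gamma}\le b_{jk}\le\frac12.\tag{14}$$

By (3), $u_{jk}$ is a convex combination over $i$ of the numbers $\log\frac{a_{ik}/x_k}{a_{ij}/x_j}$. By (10), there are measurable $\alpha_{jk},\alpha'_{jk}\in[0,1]$ with

$$u_{jk}=(z_k+\alpha'_{jk}\ell_k)-(z_j+\alpha_{jk}\ell_j)+O(e^{-t/2}).$$

Write $\eta_{jk}=z_k+\alpha'_{jk}\ell_k$. This is a convex combination of $z_k$ and $\zeta_k$, with weight at least $1/2$ on $z_k$. We have

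$$u_{jk}=(2-\alpha_{jk})\ell_j+(\eta_{jk}-\zeta_j)+O(e^{-t/2}),$$

and therefore

$$\Phi(u_{jk})=\Phi\big((2-\alpha_{jk})\ell_j\big)+\chi_{jk}(\eta_{jk}-\zeta_j)+O(e^{-t/2}),$$

where $\chi_{jk}=\int_0^1\Phi'\big((2-\alpha_{jk})\ell_j+u(\eta_{jk}-\zeta_j)\big)\,du\in(0,1]$.

The sum $F_j=\sum_km_{jk}b_{jk}\Phi((2-\alpha_{jk})\ell_j)$ has the sign of $\ell_j$. By (14) and (13),

$$|F_j|\le\tfrac12|\Phi(2\ell_j)|\le|\Phi(\ell_j)|\le|G_j|.$$

Since also $|G_j|=O(|\ell_j|)$, we can write $G_j-F_j=\beta_j(\zeta_j-z_j)$ with $0\le\beta_j=O(1)$. Equation (12) becomes

$$\begin{aligned}\dot z_j&=\omega_j\frac{r_j-1}{2\log r_j}\,(\zeta_j-z_j),\\ \dot\zeta_j&=\beta_j(z_j-\zeta_j)+\sum_km_{jk}b_{jk}\chi_{jk}(\eta_{jk}-\zeta_j)+O(e^{-t/2}),\end{aligned}\tag{15}$$

where the quotient equals $1/2$ at $r_j=1$. This is a system of the form in Lemma 1, on $2n$ nodes.

*Step 5: boundedness.* We have $\operatorname{osc}z(0)\le\log H_0$ and $|\dot z_j|\le1/4$. Thus

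$$\operatorname{osc}(z,\zeta)(t_1)\le\log H_0+t_1/2+O(1)=7\log H_0+O(1).$$

By Lemma 1(i), a bound of the same form holds at all later times. With (9) and (11), this gives $H(A(t))\le C_1H_0^8$ for an absolute constant $C_1$. Take $C_0=2C_1$. By continuity, $H(A(t))$ never reaches $\Gamma$. Together with (4), this proves (i).

*Step 6: convergence.* Since $\operatorname{osc}(z,\zeta)$ is bounded, the coefficients $\omega_j$ and $\chi_{jk}$ are bounded away from zero. So in (15) each edge $z_j\to\zeta_j$ has uniformly positive weight. Each edge $\zeta_j\to z_k$ has weight at least a fixed positive multiple of $m_{jk}(t)$. The system is therefore uniformly rooted at $\zeta_{k_0}$.

By Lemma 1(ii) and (11), $H(A(t))\to1$ exponentially. Statement (ii) follows from (4). ∎

### A.4 Proof for Lemma 4

*(i).* Condition (3) forces $\Psi(\mathbf 1x^\top)=x$. For $j\ne k$, let $J_{jk}(B)$ be the derivative of $\log(\Psi_j/\Psi_k)$ at $\mathbf 1x^\top$ in the direction $B$. Put $\beta^{jk}_i=B_{ij}/x_j-B_{ik}/x_k$. By (3),

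$$\min_i\beta_i^{jk}\le J_{jk}(B)\le\max_i\beta_i^{jk}.$$

Thus the linear functional $J_{jk}$ vanishes on the kernel of the surjection $B\mapsto\beta^{jk}$. It therefore equals $(q^{jk})^\top\beta^{jk}$ for a unique vector $q^{jk}=q^{kj}$. The same inequalities show that $q^{jk}\in\Delta_n$.

For distinct $j,k,l$, the vectors $\beta^{jk}$ and $\beta^{kl}$ can be prescribed independently. Since $J_{jk}+J_{kl}=J_{jl}$ and $\beta^{jk}+\beta^{kl}=\beta^{jl}$, we get $q^{jk}=q^{kl}=q^{jl}$. So all these vectors equal a single $q$.

It follows that the derivative of $\Psi$ in the direction $B$ differs from $B^\top q$ by a multiple of $x$. Both vectors have zero sum, so they coincide.

*(ii).* Let $X=\operatorname{diag}(x)$. The linearization is

$$\dot B=-B+\mathbf 1x^\top B+\operatorname{diag}(d)(I_n-\mathbf 1x^\top),\qquad d=-cX(I_n-M)X^{-1}B^\top q.$$

Let $\mathcal B$ be the space of matrices

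$$B(z,s)=\big(\mathbf 1z^\top X+\operatorname{diag}(s)\big)(I_n-\mathbf 1x^\top).$$

For $n\ge3$, inspection of the off-diagonal entries shows that $B(z,s)=0$ exactly when $z\in\mathbb R\mathbf 1$ and $s=0$.

The last two terms of the linearization always belong to $\mathcal B$. Hence $\mathcal B$ is invariant, and $\dot B=-B$ modulo $\mathcal B$. For $B=B(z,s)$, we have $\mathbf 1x^\top B-B=B(s,-s)$, and $X^{-1}B^\top q$ equals $y$ up to a multiple of $\mathbf 1$. This gives (8). ∎

### A.5 Proof for Theorem 5

We use the center-stable manifold theorem in the following form [13, Theorem III.7]. Suppose the derivative of a $C^1$ local diffeomorphism at a fixed point has an eigenvalue of modulus greater than one. Then the points whose forward orbits remain in a sufficiently small neighborhood of the fixed point lie in a $C^1$ disc of positive codimension.

**Lemma 9 (From instability to failure).** *Let $n\ge3$, let the rule be smooth, and let $M(t)$ be periodic and piecewise constant. If the period map of (8) has an eigenvalue of modulus greater than one, then learning fails almost everywhere.*

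*Proof.* Suppose $w(t)\to x$. Then $g(t)\to0$, so Lemma 2 applies from some time on, and (6) gives $r_j\to1$. By (5), $a_{ij}/a_{ik}=(1+o(1))\mu_j/\mu_k$ for every $i$. By (3), the same holds for $w_j/w_k$. Hence $A(t)\to\mathbf 1x^\top$.

The period map of (2) is a $C^1$ diffeomorphism between open subsets of $\mathcal A$. Every orbit converging to $\mathbf 1x^\top$ eventually lies in the center-stable disc. The initial points of these orbits thus belong to a countable union of null sets. ∎

We also use the following equivalence, valid for $q_j<x_j$ and $c'>0$:

$$(1+c'q_j)^2<4c'x_j\iff\Big|\frac1{\sqrt{c'}}-\sqrt{x_j}\Big|<\sqrt{x_j-q_j}.\tag{16}$$

*Proof of (i).* Here $c\Theta\le1$. Define

$$R_j=\frac{q_j}{x_j}\ \text{ if }q_j\ge x_j,\qquad R_j=\frac{1+cq_j}{2cx_j}\ \text{ if }q_j<x_j,$$

and let $Q_j=cx_jR_j^2-(1+cq_j)R_j+1$. In the first case, $Q_j=1-R_j\le0$. In the second, $Q_j\le0$ by (16), and $R_j\ge q_j/x_j$ because $cq_j\le1$.

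Put $\zeta_j=z_j+R_js_j$. Then $y_j$ is a fixed convex combination of $z_j$ and $\zeta_j$, and (8) becomes

$$\dot z_j=\frac{\zeta_j-z_j}{R_j},\qquad\dot\zeta_j=\frac{-Q_j}{R_j}(z_j-\zeta_j)+cx_jR_j\sum_km_{jk}(y_k-\zeta_j).$$

This is a consensus system, uniformly rooted at $\zeta_{k_0}$. By Lemmas 1 and 4, the linearization of (2) is uniformly exponentially stable. The nonlinear remainder is $o(\|B\|)$ uniformly in $t$, so learning is locally stable.

*Proof of (ii).* Relabel the members so that member 1 attains the maximum defining $\Theta$. Since $c\Theta>1$, (16) provides $c'\in(0,c]$ such that $\sigma^2+(1+c'q_1)\sigma+c'x_1$ has roots $-a\pm\mathrm ib$ with $a,b>0$. Let $\theta=e^{-a\pi/b}$.

Let $M_0$ have entries $m_{13}=m_{32}=m_{21}=1$, and $m_{j1}=1$ for $j\ge4$. A period consists of three phases, in which all unlisted sensitivities are zero:

1. $\gamma_1=c'/c$, for time $\pi/b$;
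2. $\gamma_3=1$, for time $T$;
3. $\gamma_2=1$ and $\gamma_j=1$ for all $j\ge4$, for time $T$.

An inactive member keeps $z_j+s_j$ constant while $s_j$ decays. In phases 2 and 3, each active member $j$ observes an inactive member $k$ and obeys the stable equation

$$\ddot z_j+(1+cq_j)\dot z_j+cx_jz_j=cx_jy_k.$$

So the transition matrices of these phases converge as $T\to\infty$. In the limit, $s=0$ and each active member takes the value of the member she observes.

Apply the limiting period map to $z=(0,0,1,0,\dots,0)$, $s=0$. Phase 1 is half a damped oscillation, and ends with $z_1=1+\theta$ and $s=0$. Phase 2 sets $z_3=0$. Phase 3 produces

$$z=(1+\theta)(1,1,0,1,\dots,1),\qquad s=0.$$

Modulo $\mathbf 1$, this is $-(1+\theta)$ times the initial vector. So for large finite $T$ the period map has an eigenvalue of modulus greater than one. This persists when $M_0$ and the sensitivities are perturbed to be strictly positive. Lemma 9 completes the proof. ∎

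### A.6 Proof for Theorem 8

We first establish a scalar inequality. Let

$$J(T)=\int_{-\infty}^T\frac{(1+2u)_+}{1+u^2}\,du,\qquad\beta=0.369.$$

Then $0\le J(T)\le(T+\frac12)_+^2$. For $T\ge-\frac12$,

$$J(T)=\arctan T+\log(1+T^2)+J(0),\qquad J(0)=\arctan\tfrac12-\log\tfrac54<0.241.$$

**Lemma 10.** *For every $\eta>0$ there is $\nu(\eta)$ such that*

$$J(T)\le\beta+\nu(\eta)\frac{T}{1-\eta T}\qquad\text{for all }-\eta<T<1/\eta.$$

*Proof.* Let $\nu(\eta)$ equal $\beta(4-3\eta)$ on $[0,\frac12]$, $\beta(\eta+1/\eta)$ on $[\frac12,1]$, and $2\beta$ on $[1,\infty)$. This function is positive and nonincreasing.

Suppose $T=-u$ with $0\le u<\eta$. Then $\nu(\eta)\frac{u}{1+\eta u}\le\nu(u)\frac u{1+u^2}$. For $u\ge\frac12$, the right side is at most $\beta$, and $J(-u)=0$. For $u\le\frac12$, it equals

$$\beta-\frac{4\beta(\frac12-u)^2}{1+u^2}\le\beta-(\tfrac12-u)^2\le\beta-J(-u).$$

Now suppose $T>0$. We may assume $J(T)>\beta$. We must show $\psi(\eta)\le\nu(\eta)$, where $\psi(\eta)=(J(T)-\beta)(1/T-\eta)$ is affine and decreasing. It suffices to prove

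$$\text{(a) }\ \psi(0)\le4\beta,\qquad\qquad\text{(b) }\ \psi(\eta)\le\beta(\eta+1/\eta)\ \text{ for all }\eta>0.$$

For (a), the function $J(T)-\beta-4\beta T$ is below $-0.128$ at $T=0$. Its derivative is at most $\frac{1+\sqrt5}2-4\beta<0.143$, and is negative outside $(0.3,1.05)$. Since $0.75\cdot0.143<0.128$, the function stays negative.

Inequality (b) reads $(J-\beta)/T\le J\eta+\beta/\eta$. It follows from $J-\beta\le2T\sqrt{\beta J}$, which is equivalent to

$$J(T)\le\beta U(T),\qquad U(T)=\big(T+\sqrt{1+T^2}\big)^2.$$

The ratio $J'/U'=(1+2T)/(2U\sqrt{1+T^2})$ decreases for $T>0$, because its logarithmic derivative is

$$\frac2{1+2T}-\frac2{\sqrt{1+T^2}}-\frac T{1+T^2}<0.$$

The ratio exceeds $0.370$ at $T=0.43$ and is below $0.367$ at $T=0.44$. So $J-\beta U$ attains its maximum over $[0,\infty)$ in $[0.43,0.44]$. On that interval,

$$J\le J(0.44)<0.84<\beta U(0.43)\le\beta U.\qquad∎$$

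*Reduction for (i) and (ii).* Zero is not an eigenvalue of (8). Indeed, an equilibrium modulo $\mathbf 1$ has $s=a\mathbf 1$ and $a=cx_j\sum_km_{jk}(y_k-y_j)$ for all $j$. Evaluating at the largest and smallest $y_j$ gives $a=0$. Then $z=Mz$, so $z\in\mathbb R\mathbf 1$ because $M$ is rooted.

By the proof of Theorem 5(i), system (8) is exponentially stable for small $c$. By continuity of the spectrum, it suffices to exclude eigenvalues $\sigma=\mathrm i/\eta$ with $\eta>0$, for every $c>0$.

An eigenvector for such a $\sigma$ can be represented with $s=\sigma z$. It gives a nonzero $y\in\mathbb C^n$ satisfying

$$(1+h_j)y_j=\sum_km_{jk}y_k,\qquad h_j=\frac{\sigma(\sigma+1)}{c(x_j+q_j\sigma)}.\tag{17}$$

Here $\arg h_j=\frac\pi2+\theta_j$, where

$$\theta_j=\arctan\frac1\eta-\arctan\frac{q_j}{x_j\eta}\in\Big(-\frac\pi2,\frac\pi2\Big).$$

In particular, $\operatorname{Im}h_j>0$.

*Proof of (i).* Multiply (17) by $\xi_j\bar y_j$ and sum over $j$. The right side is real by symmetry, while the left side has positive imaginary part. This is a contradiction.

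*Proof of (ii).* Let $P\subset\mathbb C$ be the convex hull of the $y_j$. By (17), $(1+h_j)y_j\in P$ for every $j$.

The origin is interior to $P$. Otherwise, after a rotation, all nonzero $y_j$ have arguments in $[0,\pi]$. For a nonzero $y_j$ of largest argument, every $u\in P$ then satisfies $\operatorname{Im}(u/y_j)\le0$. This contradicts $\operatorname{Im}h_j>0$.

Let $y_j$ and $y_k$ be consecutive vertices of $P$ in counterclockwise order. In the triangle with vertices $0,y_j,y_k$, write the angles at $y_j$ and $y_k$ as $\frac\pi2-a$ and $\frac\pi2-b$. The angle at the origin is $a+b>0$, and the law of sines gives $|y_j|\cos a=|y_k|\cos b$.

The number $(y_k-y_j)/y_j$ has argument $\frac\pi2+a$. The point $y_j+h_jy_j$ lies on or to the left of the directed edge from $y_j$ to $y_k$. Hence $\sin(\theta_j-a)\ge0$, that is, $a\le\theta_j$. With $T_j=\tan\theta_j$, it follows that

$$a+b+2\log\frac{|y_j|}{|y_k|}=\int_{-b}^a(1+2\tan u)\,du\le J(T_j).$$

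Sum over the edges of $P$. The angles add up to $2\pi$ and the logarithms cancel. Since $J\ge0$,

$$2\pi\le\sum_{j=1}^nJ(T_j).\tag{18}$$

For the in-degree rule $q_j=1/n$, so

$$T_j=\frac{(nx_j-1)\eta}{1+nx_j\eta^2}\in(-\eta,1/\eta),\qquad\sum_j\frac{T_j}{1-\eta T_j}=\frac\eta{1+\eta^2}\sum_j(nx_j-1)=0.$$

Lemma 10 now gives $\sum_jJ(T_j)\le n\beta\le17\cdot0.369=6.273<2\pi$. This contradicts (18).

*Proof of (iii).* Let $\kappa=2.55$ and $x_1=\dots=x_7=\kappa/n$. Since $7\kappa=17.85<n$, the other skills can be chosen positive with $\sum_j x_j=1$. Let members $1,\dots,7$ each observe their successor on a directed ring, and let all others observe member 1.

As $\sigma$ moves along the quarter circle from $\sqrt\kappa$ to $\mathrm i\sqrt\kappa$, the argument of $\sigma(\sigma+1)/(\sigma+\kappa)$ moves continuously from $0$ to

$$\frac\pi2+\arcsin\frac{\kappa-1}{\kappa+1}>\frac\pi2+\frac\pi7.$$

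The inequality holds because $31/71>0.436>\sin(\pi/7)$. Since $\arg(e^{2\pi\mathrm i/7}-1)=\frac\pi2+\frac\pi7$, there are $\sigma$ with $\operatorname{Re}\sigma>0$ and $c>0$ such that

$$\frac{n\sigma(\sigma+1)}{c(\sigma+\kappa)}=e^{2\pi\mathrm i/7}-1.$$

Then $y_j=e^{2\pi\mathrm ij/7}$ solves (17) on the ring. The ring is an autonomous subsystem, so $\sigma$ is an eigenvalue of (8). Being nonzero, it remains one after $z$ is reduced modulo $\mathbf 1$.

The instability persists when $M$ is perturbed to be entry-wise positive. Set $\varepsilon=c/f'(1)$ and apply Lemma 9 with period one. ∎
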